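# Composition of the Markov Quilt Mechanism by Reduction to a Single Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitive time series are rarely queried only once, but Pufferfish privacy, which is designed for such correlated data, can fail under repeated releases. Song and Chaudhuri proved that the Markov Quilt Mechanism is an exception: on Markov chains, runs with parameters $\epsilon_1,\dots,\epsilon_K$ are jointly $\sum_k\epsilon_k$-Pufferfish private.

We give a short, self-contained proof of this theorem at full strength. Once each output is multiplied by a public constant, the $K$ runs are a single run of the mechanism on a vector-valued query. The reason is that the privacy parameter times the noise scale is a nonincreasing function of the privacy parameter. A similar reduction proves their parallel composition theorem for the mechanism, without the hypothesis that the segments are far apart.

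## I. Introduction

Wearable sensors and smart meters follow one person or household over long periods, and consecutive readings are strongly correlated. Applying differential privacy [2] to individual readings need not hide them, since a reading may be inferred from its neighbors. Pufferfish privacy [4] accounts for this by limiting what an adversary who knows the correlations can learn. Its weakness is that two releases, each safe alone, may be unsafe together.

The Markov Quilt Mechanism (MQM) of Song, Wang and Chaudhuri [6] achieves Pufferfish privacy by adding Laplace noise. The main theorem of Song and Chaudhuri [5] states that on Markov chains its privacy parameters add under *sequential composition*. The apparent difficulty is that different runs calibrate their noise using different sets of nodes, called quilts, which a joint analysis has to reconcile.

In this paper we show that no joint analysis is needed. If $\sigma(\epsilon)$ is the noise scale of MQM, then its defining formula shows that $\epsilon\,\sigma(\epsilon)$ is nonincreasing. This allows the $K$ queries to be stacked into one $1$-Lipschitz query, answered by one run with parameter $\sum_k\epsilon_k$. Composition thus follows from the privacy of a single run, which we also prove. Stacking handles *parallel composition* too, where the runs read disjoint segments of the chain.

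### A. Related Work

Kifer and Machanavajjhala [4] introduced Pufferfish and showed that it need not compose. Song, Wang and Chaudhuri [6] proved that one run of MQM is private, and that runs sharing the same active quilts compose. Song and Chaudhuri [5] removed this restriction for Markov chains by merging the quilts of the different runs.

The closest later work is by Bai, He, Gu, Kifer and Maeng [1]. They introduce influence curves, which translate per-entry differentially private mechanisms into composable Pufferfish mechanisms. Their result allows arbitrary priors and mechanisms other than Laplace noise. Our sequential proof also allows arbitrary priors, and we claim no novelty for that generality.

Several ingredients come from earlier work. Answering several queries as one vector with Laplace noise is standard in differential privacy [2]. The fact that correlation need not be paid for in every run is noted at the end of the proof in [5] and, as we recall it, also underlies the bound in [1]. Sliding one quilt along the chain, which we use for parallel composition, is an idea from [5]. Our contribution is the reduction to a single run.

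## II. Preliminaries

### A. Time Series Data and Markov Chains

The data is a sequence $X=(X_1,\dots,X_T)$ over a finite state space $\mathcal X$. For example, $X_t$ may be a subject's activity at time $t$. A set $\Theta$ of distributions on $\mathcal X^T$ describes the adversary's possible beliefs. In [5], each $\theta\in\Theta$ is a Markov chain, given by an initial distribution and a transition matrix $P_\theta$.

### B. The Pufferfish Privacy Framework

The secrets are the events $X_i=a$, and any two secrets about the same node should be hard to distinguish. Call $a$ *feasible* for $(\theta,i)$ if $\Pr_\theta(X_i=a)>0$.

**Definition II.1 (Pufferfish Privacy).** A mechanism is $\epsilon$-Pufferfish private if its output density satisfies
$$p_\theta(w\mid X_i=a)\le e^{\epsilon}\,p_\theta(w\mid X_i=b)$$
for all $\theta\in\Theta$, all $i$, all feasible $a,b$ and all outputs $w$.

### C. Notation

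Let $[T]=\{1,\dots,T\}$ and $X_A=(X_i)_{i\in A}$. We write $s_+=\max(s,0)$, and a positive number divided by $0$ is $\infty$. As in [6], a query $F:\mathcal X^T\to\mathbb R^d$ is *$1$-Lipschitz* if changing one entry of its input moves its value by at most $1$ in $\ell_1$ norm. A *standard Laplace vector* has independent coordinates, each with density $e^{-|z|}/2$.

### D. The Markov Quilt Mechanism

The notions in this subsection are from [6].

**Definition II.2 (Max-Influence).** The max-influence $e_\theta(X_Q\mid X_i)$ is the least $\eta\ge0$ such that
$$\Pr\nolimits_\theta(X_Q=x_Q\mid X_i=a)\le e^{\eta}\,\Pr\nolimits_\theta(X_Q=x_Q\mid X_i=b)$$
for all $x_Q$ and all feasible $a,b$. It is $\infty$ if no such $\eta$ exists.

**Definition II.3 (Markov Quilt).** A quilt for $(\theta,i)$ is a partition $(N,Q,R)$ of $[T]$ such that $i\in N$ and, under $\theta$, $X_R$ is independent of $X_i$ given $X_Q$. The sets $Q$ and $R$ may be empty.

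For $\epsilon>0$, define
$$\sigma(\epsilon)=\sup_{\theta\in\Theta,\ i\in[T]}\ \ \min_{(N,Q,R)}\ \frac{|N|}{\big(\epsilon-e_\theta(X_Q\mid X_i)\big)_+},\tag{1}$$
where the minimum is over quilts for $(\theta,i)$. The fraction is the *score* of the quilt. Since $N=[T]$ is always allowed, $1/\epsilon\le\sigma(\epsilon)\le T/\epsilon$.

A **run of MQM with parameter $\epsilon$** releases
$$F(X)+\sigma Z,$$
where $F$ is $1$-Lipschitz, $\sigma\ge\sigma(\epsilon)$ is a constant, and $Z$ is a standard Laplace vector independent of $X$ and of the noise in other runs.

Allowing any $\sigma\ge\sigma(\epsilon)$ covers both versions in [5]. MQMExact evaluates (1) using only the quilts in which $N$ is an interval and $Q$ consists of its outside neighbors. MQMApprox also replaces max-influences by upper bounds. Neither change can decrease (1). A quilt attaining the minimum in such a search is called *active*.

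The following fact is [6, Theorem 4.3]. We prove it in Appendix C.

**Lemma II.4.** *A run of MQM with parameter $\epsilon$ is $\epsilon$-Pufferfish private.*

**The Estimate Used by MQMApprox.** The form of this estimate matters only for parallel composition. Let $P_\theta$ be irreducible and aperiodic, with stationary distribution $\pi_\theta$ and time reversal $P_\theta^*$. Let $1-g_\theta$ be the second largest eigenvalue of $P_\theta P_\theta^*$, and assume $g_\theta>0$. We count eigenvalues with multiplicity; that is, we read the positive eigen-gap hypothesis of [5] as including that the eigenvalue $1$ is simple. Put
$$\delta_\theta(t)=\frac{e^{-g_\theta t/2}}{\min_x\pi_\theta(x)},\qquad \ell_\theta(t)=\log\frac{1+\delta_\theta(t)}{(1-\delta_\theta(t))_+}.$$
The next bound is due to [6], and is also proved in Appendix C.

**Lemma II.5.** *For integers $u,v\ge1$, any $i\in[T]$ and $Q=\{i-u,i+v\}\cap[T]$,*
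$$e_\theta(X_Q\mid X_i)\le 2\ell_\theta(u)+\ell_\theta(v).$$

MQMApprox uses this bound to score the *two-sided* quilts, those with $Q=\{i-u,i+v\}$.

## III. Results

### A. Sequential Composition

**Setup.** There are $K$ runs $M_k=F_k(X)+\sigma_kZ_k$ on the whole sequence, with parameters $\epsilon_1,\dots,\epsilon_K$. They may use different queries, different quilts and different versions of MQM.

**Theorem III.1.** *Let $\Theta$ be any set of distributions on $\mathcal X^T$, and let $\epsilon=\sum_k\epsilon_k$. There are constants $c_k>0$ such that $(c_1M_1,\dots,c_KM_K)$ is a single run of MQM with parameter $\epsilon$. Consequently, $(M_1,\dots,M_K)$ is $\epsilon$-Pufferfish private.*

Taking $\Theta$ to be a set of Markov chains gives the main theorem of [5] (Theorem III.7 there), for every $K$ and for both MQMExact and MQMApprox.

**Comparison with Earlier Proofs.** The proof in [5] fixes a secret and builds a new quilt by intersecting the sets $N$ of the active quilts. It then redoes the privacy calculation for the joint density. Finally, it bounds the influence of the new quilt, using a monotonicity lemma and the left–right structure of the chain.

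The route in [1] passes through a second privacy notion, per-entry differential privacy. It requires an influence curve, a translation result between the two notions, and a composition result for the translated parameters. In return it covers more mechanisms. We compare with [1] at the level of these ingredients, not line by line.

Our proof adds one monotonicity observation to Lemma II.4. That lemma is the case $K=1$, which every proof must cover. The passage from one run to $K$ runs fixes no secret or prior, selects no quilt and estimates no probability.

### B. Parallel Composition

**Setup.** Let $\Theta$ consist of Markov chains as in Lemma II.5, and let $I_1,\dots,I_K$ be disjoint intervals in $[T]$. Release $M_k=F_k(X_{I_k})+\sigma_kZ_k$ is obtained by applying MQMApprox with parameter $\epsilon_k$ to the subchain $X_{I_k}$ alone.

**Theorem III.2.** *Suppose that for every $k$ and every $\theta\in\Theta$, some node of $I_k$ has a two-sided active quilt. Then $(M_1,\dots,M_K)$ is $\max_k\epsilon_k$-Pufferfish private for the secrets of the whole chain.*

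Theorem III.3 of [5] makes the same assumption on active quilts. It treats two segments, protects the nodes inside them, and also requires the gap between them to be at least as long as either one. Here the segments may be adjacent. The intuition is that a two-sided quilt can be moved to any position, so even the least noisy run adds enough noise for the whole chain.

## IV. Conclusion

Up to rescaling, several runs of the Markov Quilt Mechanism are one run on a stacked query. This reduces the sequential composition theorem of Song and Chaudhuri to the privacy of a single release. It also shows that their parallel composition theorem needs no separation between segments.

## Appendix

### A. Proof for Sequential Composition

*Proof of Theorem III.1.* Multiplying (1) by the privacy parameter gives
$$t\,\sigma(t)=\sup_{\theta,\,i}\ \min_{(N,Q,R)}\ \frac{|N|}{\big(1-e_\theta(X_Q\mid X_i)/t\big)_+}.$$
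This is nonincreasing in $t$, because max-influences are nonnegative. Since $\epsilon_k\le\epsilon$, we get
$$\epsilon\,\sigma(\epsilon)\le\epsilon_k\,\sigma(\epsilon_k)\le\epsilon_k\sigma_k.$$
So the constants $c_k=\sigma(\epsilon)/\sigma_k$ satisfy $c_k\le\epsilon_k/\epsilon$, and their sum is at most $1$. Hence $F=(c_1F_1,\dots,c_KF_K)$ is $1$-Lipschitz, and
$$(c_1M_1,\dots,c_KM_K)=F(X)+\sigma(\epsilon)\,(Z_1,\dots,Z_K)$$
is a run of MQM with parameter $\epsilon$. It is $\epsilon$-Pufferfish private by Lemma II.4, and rescaling the outputs does not change ratios of densities. ∎

### B. Proof for Parallel Composition

*Proof of Theorem III.2.* Choose $j$ with $\sigma_j$ smallest, and put $c_k=\sigma_j/\sigma_k\le1$. Each entry of the data affects at most one query, so $F(x)=(c_kF_k(x_{I_k}))_{k\le K}$ is $1$-Lipschitz. Moreover,
$$(c_1M_1,\dots,c_KM_K)=F(X)+\sigma_j\,(Z_1,\dots,Z_K).$$
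By Lemma II.4, it suffices to show that $\sigma_j\ge\sigma(\epsilon_j)$, where $\sigma(\cdot)$ refers to the whole chain.

Fix $\theta$, and let $u,v$ be the offsets of a two-sided active quilt in release $j$. The noise scale of that release is at least the score it assigns to this quilt:
$$\sigma_j\ge\frac{u+v-1}{\big(\epsilon_j-2\ell_\theta(u)-\ell_\theta(v)\big)_+}.$$
For any $i\in[T]$, take
$$N=\{t\in[T]: i-u<t<i+v\},\qquad Q=\{i-u,i+v\}\cap[T],$$
and let $R$ consist of the remaining indices. By the Markov property this is a quilt for $(\theta,i)$. Since $|N|\le u+v-1$, Lemma II.5 shows that its score at $\epsilon_j$ is at most $\sigma_j$. As $\theta$ and $i$ were arbitrary, $\sigma(\epsilon_j)\le\sigma_j$. ∎

### C. Other Lemmas

*Proof of Lemma II.4.* Fix $\theta$, $i$, feasible states $a,b$ and an output $w$. By (1), some quilt $(N,Q,R)$ for $(\theta,i)$ satisfies
$$|N|/\sigma+\eta\le\epsilon,\qquad\text{where }\eta=e_\theta(X_Q\mid X_i).$$
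Let $Y=(X_Q,X_R)$. Given $X_Q$, the law of $X_R$ does not depend on $X_i$. So the definition of $\eta$ gives, for every $y$,
$$\Pr\nolimits_\theta(Y=y\mid X_i=a)\le e^{\eta}\,\Pr\nolimits_\theta(Y=y\mid X_i=b).\tag{2}$$

Let $f(x)=(2\sigma)^{-d}\exp(-\|w-F(x)\|_1/\sigma)$ be the output density at $w$ on input $x$, and let $h(y)=\min_{x_N}f(x_N,y)$. Changing $x_N$ moves $F$ by at most $|N|$, so
$$h(Y)\le f(X)\le e^{|N|/\sigma}h(Y).\tag{3}$$
Write $\mathbb E_a$ for expectation under $\theta$ given $X_i=a$. By (2) and (3),
$$\mathbb E_a f(X)\le e^{|N|/\sigma}\,\mathbb E_a h(Y)\le e^{|N|/\sigma+\eta}\,\mathbb E_b h(Y)\le e^{\epsilon}\,\mathbb E_b f(X).$$
Since $\mathbb E_af(X)=p_\theta(w\mid X_i=a)$, and likewise for $b$, this is the claim. ∎

*Proof of Lemma II.5.* We drop the subscript $\theta$. We may assume $\delta(u),\delta(v)<1$, since otherwise the bound is infinite.

The first step is the standard mixing estimate via $PP^*$, as in [3]. In $L^2(\pi)$, the operators $P$ and $P^*$ are adjoint and preserve the functions of mean zero. On that subspace, $\|P\|^2=\|PP^*\|=1-g$. The function $\phi_x=\mathbf 1_x/\pi(x)-1$ has mean zero and squared norm at most $1/\pi(x)$. Therefore
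$$\left|\frac{P^t(x,y)}{\pi(y)}-1\right|=\big|\langle\phi_x,P^t\phi_y\rangle_\pi\big|\le\frac{(1-g)^{t/2}}{\min_z\pi(z)}\le\delta(t).$$
Thus, for $t\in\{u,v\}$, any two entries in the same column of $P^t$ are within a factor $e^{\ell(t)}$ of each other.

If $i+v\le T$, then $\Pr(X_{i+v}=y\mid X_i=a)=P^v(a,y)$. This changes by a factor of at most $e^{\ell(v)}$ when $a$ is replaced by $b$.

If $i-u\ge1$, then Bayes' rule gives
$$\Pr(X_{i-u}=x\mid X_i=a)=\Pr(X_{i-u}=x)\,\frac{P^u(x,a)}{\Pr(X_i=a)}.$$
The denominator is a weighted average of column $a$ of $P^u$, so the fraction lies in $[e^{-\ell(u)},e^{\ell(u)}]$. This probability therefore changes by a factor of at most $e^{2\ell(u)}$ when $a$ is replaced by $b$.

When both nodes lie in $[T]$, they are independent given $X_i$. Multiplying the factors for the nodes that are present proves the lemma. ∎
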